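# A short proof of the corrected existence theorem for approximate solutions to a Neumann problem with non-linearity of exponential type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kogut, Manzo and Putchenko asserted that a Neumann problem with convex non-linearity of exponential type has approximate solutions, attainable through fictitious optimal control problems. Their definition of such solutions includes a Pohozaev-type inequality. We show by an example with constant data that this clause makes the theorem false, and we give a short proof of everything else it asserts, with an $H^1$-estimate in place of the false clause. The proof uses a monotone iteration and the expansion of a square. It applies to bounded Lipschitz domains, star-shaped or not, and to data in $L^p(\Omega)$ with $2\le p<\infty$.

**MSC:** Primary 35J25; 35J61; secondary 49J20

**Keywords:** approximate solution; semilinear Neumann problem; fictitious control; monotone iteration

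## 1 Introduction

The subject of this note is the boundary value problem (BVP)

$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\qquad \frac{\partial y}{\partial\nu}=0\quad\text{on }\partial\Omega, \tag{1.1}$$

where $f=F'$ is convex, $0<F\le C_Ff$, and $g\in L^p(\Omega)$. Problems of this kind may have several solutions or none (see Gelfand [1], and Casas, Kavian and Puel [2] for the associated control theory).

For this reason Kogut, Manzo and Putchenko [3] replace $g$ by a fictitious control $u$. They consider the optimal control problems (OCPs) of minimizing

$$J_\varepsilon(u,y)=\frac{\varepsilon}{2}\|\Delta y\|_{L^2(\Omega)}^2+\frac1p\|g-u\|_{L^p(\Omega)}^p \tag{1.2}$$

over all control-state pairs. Their main result [3, Theorem 7.2] concerns star-shaped domains in $\mathbb R^N$, $N>2$, strictly convex $f$, and $p>2$. It asserts that, as $\varepsilon\to0$, the optimal states have a weak $H^1$-cluster point $y^*$ with two properties. First, $y^*$ solves (1.1) with $g$ replaced by $g^*$, the point nearest to $g$ in the closure of the feasible controls. Second, with $x_0$ a centre of the star-shaped domain,

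$$\int_\Omega\big(|\nabla y^*|^2+|y^*|^2\big)dx\le\frac{2N}{N-2}\int_\Omega F(y^*)\,dx-\frac{2}{N-2}\int_\Omega g^*\,(x-x_0,\nabla y^*)\,dx. \tag{1.3}$$

**The theorem cannot be proved as printed.** In Example 6.3 all its hypotheses hold, yet the only function with the first property violates (1.3). Our aim is to prove the rest of the theorem, together with the a priori estimate that (1.3) was meant to supply (Theorem 6.2). We need neither star-shapedness nor strict convexity, and we allow $p=2$, a case left open in [3].

The main difficulty is to bound the optimal states in $H^1(\Omega)$ uniformly in $\varepsilon$. In [3] this bound is derived from the Pohozaev-type inequality, so another argument is required. Below an optimal state $y$ we construct a solution $w$ with the same control and a controlled $H^1$-norm. Optimality gives $\|\Delta y\|_{L^2}\le\|\Delta w\|_{L^2}$, and expanding the square bounds $\Delta(y-w)$ in $L^2(\Omega)$. This avoids $H^2$-regularity, the Boccardo–Murat theorem on gradients, and the smoothing and recovery sequences of [3, Section 5].

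Several ingredients are known.

- The monotone iteration is classical (Sattinger [4]), and its use to prove convexity of the set of feasible controls is taken from [3, Lemma 4.2].
- Bounding the energy of minimal solutions from above is an idea of Nedev; see Cabré and Sanchón [5, Theorem 2.9 and its proof]. We obtain such a bound from the usual descent property of convex-concave iterations [6].
- The equi-integrability argument is that of [3, Section 3], which follows [2].
- The $L^1$-bound obtained by integrating a Neumann equation is standard; see, for instance, [7, Lemma 2.1].

We know of no earlier source for the comparison in Lemma 3.2. All these steps are proved below, and no result of [3] is used.

Section 2 fixes the setting and Section 3 contains the estimates. The OCPs are solved in Section 4, and their behavior as $\varepsilon\to0$ is studied in Section 5. The main theorem and the counterexample are in Section 6.

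## 2 Setting of the problem and preliminaries

Throughout, $\Omega\subset\mathbb R^N$ is a bounded connected open set with Lipschitz boundary, $2\le p<\infty$, $g\in L^p(\Omega)$, and

$$F\in C^1(\mathbb R),\qquad f=F'\text{ is convex},\qquad 0<F\le C_Ff\ \text{ on }\mathbb R \tag{2.1}$$

for some $C_F>0$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $H^1(\Omega)$. Constants $C$ depend only on $\Omega$ and $F$.

**Definition 2.1** A function $y\in H^1(\Omega)$ is a *weak solution with datum* $u\in L^p(\Omega)$ if $f(y)\in L^1(\Omega)$ and

$$\langle y,\varphi\rangle=\int_\Omega(f(y)+u)\varphi\,dx\qquad\forall\varphi\in C_0^\infty(\mathbb R^N). \tag{2.2}$$

The test functions need not vanish on $\partial\Omega$, so (2.2) includes the Neumann condition. As in [3], $\Xi_\Delta$ is the set of such pairs $(u,y)$ with $\Delta y\in L^2(\Omega)$, and $\Lambda$ is the set of their first components. We denote by $\mu$ the weak topology of $L^p(\Omega)\times H^1(\Omega)$, and by $\operatorname{cl}_\mu$ the sequential closure in it.

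The function $f$ is non-decreasing. Otherwise convexity would give $f(t)\to+\infty$ as $t\to-\infty$, whereas $\int_{-\infty}^0f\,dt\le F(0)$. Moreover, (2.1) gives $C_Ff(t)\ge F(0)e^{t/C_F}$ for $t\ge0$. Hence we can fix $M>0$ such that, on $[M,\infty)$, the convex function

$$h(t):=f(t)-t$$

is non-decreasing and satisfies $h(t)\ge t$. Checking the cases $t<0$, $0\le t<M$ and $t\ge M$, we find

$$f(t)+|t|\le3h(t)+4M\qquad\forall t\in\mathbb R. \tag{2.3}$$

For $\rho\in L^2(\Omega)$ define $G\rho\in H^1(\Omega)$ by $\langle G\rho,\varphi\rangle=\int_\Omega\rho\varphi\,dx$ for all $\varphi\in H^1(\Omega)$. The operator $G$ is linear and $\|G\rho\|\le\|\rho\|_2$. It preserves order, as one sees by testing with the negative part of $G\rho$ when $\rho\ge0$.

If $v=G\rho$ has mean value $\bar v$, the test function $v-\bar v$ gives $\|\nabla v\|_2^2=-\int_\Omega(v-\bar v)\Delta v\,dx$. By the Poincaré–Wirtinger inequality,

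$$\|v\|\le C\big(\|\Delta v\|_2+\|v\|_1\big)\qquad\forall v\in G(L^2(\Omega)). \tag{2.4}$$

A weak solution satisfies $-\Delta y=h(y)+u$ in the sense of distributions. Thus $\Delta y\in L^2(\Omega)$ exactly when $f(y)\in L^2(\Omega)$. By density of the test functions in $H^1(\Omega)$, we have for $(u,y)\in L^p(\Omega)\times H^1(\Omega)$

$$(u,y)\in\Xi_\Delta\iff f(y)\in L^2(\Omega)\ \text{ and }\ y=G(f(y)+u). \tag{2.5}$$

Finally, taking $\varphi=1$ on $\Omega$ in (2.2) gives $\int_\Omega h(y)\,dx=-\int_\Omega u\,dx$. By (2.3), every weak solution therefore satisfies

$$\|f(y)\|_1+\|y\|_1\le C(1+\|u\|_2). \tag{2.6}$$

## 3 Auxiliary results and a priori estimates

We first show that below a supersolution there is a solution of controlled norm.

**Lemma 3.1** *Let $u\in L^p(\Omega)$, $\rho\in L^2(\Omega)$ and $z=G(\rho+u)$, and assume that $f(z)\le\rho$. Then there is $w\le z$ such that $(u,w)\in\Xi_\Delta$ and $\|w\|\le C(1+\|u\|_2)$.*

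*Proof* Put $w_0=Gu$ and $w_{n+1}=G(f(w_n)+u)$. Since $f$ is positive and non-decreasing and $G$ preserves order, induction gives

$$w_n\le w_{n+1}\le z,\qquad 0<f(w_n)\le\rho .$$

In particular, the iteration is well defined and $F(w_n)$ is integrable. Let $w$ be the pointwise limit. By dominated convergence, $f(w_n)\to f(w)$ in $L^2(\Omega)$. Hence $w_n\to w=G(f(w)+u)$ in $H^1(\Omega)$, and $(u,w)\in\Xi_\Delta$.

Set $v_n=w_n-w_0$, so that $v_{n+1}=Gf(w_n)$. Since $F$ is convex,

$$\begin{aligned}\|v_{n+1}\|^2-\|v_n\|^2&\le2\langle v_{n+1},v_{n+1}-v_n\rangle=2\int_\Omega f(w_n)(w_{n+1}-w_n)\,dx\\&\le2\int_\Omega\big(F(w_{n+1})-F(w_n)\big)dx.\end{aligned}$$

Summing over $n$ and using (2.1) and (2.6), we obtain

$$\|w-w_0\|^2\le2\int_\Omega F(w)\,dx\le2C_F\|f(w)\|_1\le C(1+\|u\|_2).$$

As $\|w_0\|\le\|u\|_2$, the estimate follows. □

The next lemma transfers this bound to any larger solution whose Laplacian has no greater $L^2$-norm.

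**Lemma 3.2** *Let $(u,y),(u,w)\in\Xi_\Delta$ satisfy $w\le y$ and $\|\Delta y\|_2\le\|\Delta w\|_2$. Then*

$$\|y\|\le C(1+\|u\|_2+\|w\|).$$

*Proof* Put $d=h(y)-h(w)=-\Delta(y-w)$. The hypothesis reads $\|d+h(w)+u\|_2\le\|h(w)+u\|_2$, that is,

$$\|d\|_2^2\le-2\int_\Omega d\,(h(w)+u)\,dx.$$

Where $w\ge M$, both $d$ and $h(w)$ are non-negative. Where $w<M$, we have $|h(w)|\le f(M)+|w|$. Consequently,

$$\|d\|_2^2\le2\int_\Omega|d|\,\big(f(M)+|w|+|u|\big)dx,$$

and the Cauchy–Schwarz inequality gives $\|\Delta(y-w)\|_2\le C(1+\|w\|_2+\|u\|_2)$. Also $\|y-w\|_1\le C(1+\|u\|_2)$ by (2.6). Now apply (2.4) to $y-w$. □

**Proposition 3.3** *Let $(u_k,y_k)\in\Xi_\Delta$ converge to $(u,y)$ in the topology $\mu$. Then $y$ is a weak solution with datum $u$, and $F(y_k)\to F(y)$ in $L^1(\Omega)$.*

*Proof* By (2.5) we may use $|y_k|$ as a test function. This gives

$$\int_\Omega|y_k|f(y_k)\,dx\le\|y_k\|^2+\|u_k\|_2\|y_k\|\le K$$

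with $K$ independent of $k$. Hence $\int_Sf(y_k)\,dx\le f(m)|S|+K/m$ for every measurable $S\subset\Omega$ and every $m>0$. So $\{f(y_k)\}$ is equi-integrable, and by (2.1) so is $\{F(y_k)\}$.

By Rellich's theorem, $y_k\to y$ in measure. Vitali's theorem then gives $f(y_k)\to f(y)$ and $F(y_k)\to F(y)$ in $L^1(\Omega)$, and we can pass to the limit in (2.2). □

## 4 The optimal control problems with fictitious controls

For $\varepsilon>0$ and $J_\varepsilon$ as in (1.2), consider the problem

$$\text{minimize }J_\varepsilon(u,y)\ \text{ over }(u,y)\in\Xi_\Delta. \tag{4.1}$$

**Theorem 4.1** *Problem (4.1) has a solution for every $\varepsilon>0$. Every solution $(u_\varepsilon^0,y_\varepsilon^0)$ satisfies*

$$\|y_\varepsilon^0\|\le C(1+\|u_\varepsilon^0\|_2), \tag{4.2}$$

*and the solutions are bounded in $L^p(\Omega)\times H^1(\Omega)$ uniformly in $\varepsilon$.*

*Proof* The set $\Xi_\Delta$ contains $(-f(0),0)$. Along a minimizing sequence, $\|u_k\|_p$ and $\|\Delta y_k\|_2$ are bounded, and hence so is $\|y_k\|$, by (2.4) and (2.6). A subsequence therefore $\mu$-converges to a pair $(u,y)$, with $\Delta y_k\rightharpoonup\Delta y$ in $L^2(\Omega)$. This pair lies in $\Xi_\Delta$ by Proposition 3.3, and it is optimal by weak lower semicontinuity of norms.

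Now let $(u,y)$ be any optimal pair. Lemma 3.1 with $\rho=f(y)$ and $z=y$ provides $w\le y$ with $(u,w)\in\Xi_\Delta$ and $\|w\|\le C(1+\|u\|_2)$. The inequality $J_\varepsilon(u,y)\le J_\varepsilon(u,w)$ means that $\|\Delta y\|_2\le\|\Delta w\|_2$, so Lemma 3.2 yields (4.2).

Finally, comparison with $(-f(0),0)$ gives $\|g-u\|_p\le\|g+f(0)\|_p$. Together with (4.2), this proves the uniform bound. □

**Lemma 4.2** *The set $\Lambda$ is convex.*

*Proof* Let $(u_i,y_i)\in\Xi_\Delta$ for $i=1,2$. Let $u$, $z$, $\rho$ be convex combinations, with the same weights, of the $u_i$, the $y_i$ and the $f(y_i)$, respectively. Then $z=G(\rho+u)$, and $f(z)\le\rho$ by convexity of $f$. Lemma 3.1 shows that $u\in\Lambda$. □

## 5 Variational properties of the optimal controls

By Lemma 4.2, the closure $\overline\Lambda$ of $\Lambda$ in $L^p(\Omega)$ is convex, and hence weakly closed. Since $L^p(\Omega)$ is uniformly convex, $\overline\Lambda$ contains exactly one point $g^*$ nearest to $g$. The first components of the pairs in $\operatorname{cl}_\mu\Xi_\Delta$ form a set between $\Lambda$ and $\overline\Lambda$. Therefore

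$$\|g-g^*\|_p^p=\inf_{(u,y)\in\operatorname{cl}_\mu\Xi_\Delta}\|g-u\|_p^p. \tag{5.1}$$

**Proposition 5.1** *For any choice of solutions to (4.1), $u_\varepsilon^0\to g^*$ strongly in $L^p(\Omega)$ as $\varepsilon\to0$.*

*Proof* For each fixed $(u,y)\in\Xi_\Delta$,

$$\|g-g^*\|_p^p\le\|g-u_\varepsilon^0\|_p^p\le pJ_\varepsilon(u,y)\longrightarrow\|g-u\|_p^p\quad\text{as }\varepsilon\to0 .$$

Taking the infimum over $(u,y)$, we get $\|g-u_\varepsilon^0\|_p\to\|g-g^*\|_p$. Every weak cluster point of $\{u_\varepsilon^0\}$ is thus a point of $\overline\Lambda$ nearest to $g$, and so equals $g^*$. Hence $g-u_\varepsilon^0\rightharpoonup g-g^*$ with convergence of norms. By uniform convexity, the convergence is strong. □

## 6 Conclusion

The following is [3, Definition 7.1] with the requirement (1.3) removed.

**Definition 6.1** An *approximate solution* to BVP (1.1) is a weak solution whose datum $g^*$ satisfies (5.1).

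**Theorem 6.2** *Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with Lipschitz boundary, let $F$ satisfy (2.1), and let $g\in L^p(\Omega)$ with $2\le p<\infty$. Then BVP (1.1) has an approximate solution in the sense of Definition 6.1.*

*More precisely, the OCPs (4.1) have minimizers $(u_\varepsilon^0,y_\varepsilon^0)$, and for any choice of them the following holds as $\varepsilon\to0$.*

1. *The controls $u_\varepsilon^0$ converge strongly in $L^p(\Omega)$ to the point $g^*\in\overline\Lambda$ nearest to $g$.*
2. *The states $y_\varepsilon^0$ are bounded in $H^1(\Omega)$, and so have weak cluster points.*
3. *Every such cluster point $y^*$ is an approximate solution with datum $g^*$, and*

$$\|y^*\|_{H^1(\Omega)}\le C(\Omega,F)\big(1+\|g^*\|_{L^2(\Omega)}\big). \tag{6.1}$$

*Proof* Theorem 4.1 gives the minimizers and assertion 2, and Proposition 5.1 gives assertion 1. Suppose that $y_{\varepsilon_k}^0\rightharpoonup y^*$ with $\varepsilon_k\to0$. By Proposition 3.3, $y^*$ is a weak solution with datum $g^*$, and $g^*$ satisfies (5.1). Taking the lower limit in (4.2) gives (6.1). □

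It remains to show that (1.3) had to be removed.

**Example 6.3** Let $\Omega$ be a ball in $\mathbb R^N$ with $N\ge3$, let $p>2$, and take

$$F(t)=f(t)=e^{t-3},\qquad g\equiv2.$$

All hypotheses of [3, Theorem 7.2] hold, with $C_F=1$. The constant pair $(u,y)=(2,3)$ lies in $\Xi_\Delta$, so (5.1) forces $g^*\equiv2$. If $y^*$ is any weak solution with this datum, then (2.2) with $\varphi=1$ on $\Omega$ gives

$$\int_\Omega\big(e^{y^*-3}-1-(y^*-3)\big)dx=0.$$

Since $e^s>1+s$ for $s\ne0$, it follows that $y^*\equiv3$. Inequality (1.3) would now read

$$9|\Omega|\le\frac{2N}{N-2}|\Omega|,$$

which is false because $2N/(N-2)\le6$. So for these data there is no approximate solution in the sense of [3, Definition 7.1].

**Remark 6.4** The error arises in the proof of [3, Proposition 3.1]. Each side of an identity is bounded from below by discarding a non-negative boundary integral, and the two lower bounds are then compared with each other.

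Two weaker forms of (1.3) do hold for $N>2$ and $x_0\in\Omega$. First, by (6.1), every cluster point satisfies (1.3) once $C(1+\|g^*\|_2^2)$ is added to its right-hand side. Second, if the optimal pairs themselves satisfy (1.3), then so does $(g^*,y^*)$. Indeed, the left-hand side is weakly lower semicontinuous, and the right-hand side converges by Propositions 3.3 and 5.1.

**Remark 6.5** Theorem 6.2 allows any choice of minimizers because the uniqueness stated in [3, Theorem 4.4] can also fail. For $F(t)=e^{t-3}$ and $g\equiv1$, the equation $t-e^{t-3}=1$ has two real roots. Each gives a constant pair $(1,t)\in\Xi_\Delta$ with $J_\varepsilon=0$.
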